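\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A converse to Wigner's theorem for\\ $k$-wise independent Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an $N\times N$ random symmetric matrix any $k$ entries of which are jointly
distributed as in the Gaussian Orthogonal Ensemble, and let $h=\lfloor k/2\rfloor$.
For each fixed $k\ge4$ we find all the deterministic limits of the spectral measure of
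$X/\sqrt N$. They are the laws whose first $2h-1$ moments are those of the semicircle
law and whose moment of order $2h$ is at most the $h$th Catalan number. For $k\ge8$,
each compactly supported law of this kind occurs without outliers. In that case the
smallest possible limit in probability of $\|X\|/\sqrt N$ is $2\cos(\pi/(h+1))$, and the
limiting moments of an extremal matrix count the Dyck paths with maximum less than $h$.
\end{abstract}

\section{Introduction}

Let $\cS_N$ be the space of real symmetric $N\times N$ matrices. The \emph{coordinates}
of $X\in\cS_N$ are the numbers $\xi_{ij}=X_{ij}$ for $i<j$ and $\xi_{ii}=X_{ii}/\sqrt2$.
A random element of $\cS_N$ is a GOE matrix if its coordinates are independent standard
Gaussian variables. We call it a \emph{$k$-wise GOE matrix} if this holds for every
family of at most $k$ coordinates. The spectral measure of $X$ is
\[
L_X=\frac1N\sum_{i=1}^N\delta_{\Lambda_i},
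\]
where $\Lambda_1,\dots,\Lambda_N$ are the eigenvalues of $X/\sqrt N$. By Wigner's theorem
\cite{W,AGZ}, the spectral measure of a GOE matrix converges to the semicircle law
$\sigma$ on $[-2,2]$. The $j$th moment $s_j$ of $\sigma$ is the number of Dyck paths with
$j$ steps. We determine what remains of this theorem for $k$-wise GOE matrices.

\begin{theorem}\label{main}
Fix $k\ge4$, put $h=\lfloor k/2\rfloor$, and let $\mu$ be a probability measure on $\R$.
There are $k$-wise GOE matrices $X_N\in\cS_N$ such that $L_{X_N}\to\mu$ weakly in
probability if and only if
\begin{equation}\label{cond}
\int x^j\,d\mu=s_j\quad\text{for }1\le j<2h,\qquad \int x^{2h}\,d\mu\le s_{2h}.
\end{equation}
If \eqref{cond} holds, $k\ge8$ and $\mu$ has compact support, then the $X_N$ can be chosen
so that, in addition, the spectrum of $X_N/\sqrt N$ converges in probability to the
support of $\mu$ for the Hausdorff distance.
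\end{theorem}

An extreme solution of \eqref{cond} is
\[
\mu_h=\frac2{h+1}\sum_{l=1}^h\sin^2\Big(\frac{l\pi}{h+1}\Big)\,\delta_{x_l},
\qquad x_l=2\cos\frac{l\pi}{h+1}.
\]
Its $j$th moment is the number of Dyck paths with $j$ steps and maximum less than $h$
\cite{BKR}. This restriction removes no path with fewer than $2h$ steps, and exactly one
path with $2h$ steps.

\begin{corollary}\label{norm}
Fix $k\ge8$. A real number $a$ is the limit in probability of $\|X_N\|/\sqrt N$ for some
sequence of $k$-wise GOE matrices if and only if
\[
a\ge 2\cos\frac{\pi}{h+1}.
\]
For every sequence achieving equality, $L_{X_N}\to\mu_h$ in probability.
\end{corollary}

For example, a $9$-wise GOE matrix may, with probability tending to one, have all its
eigenvalues within $o(\sqrt N)$ of the four points $\frac12(\pm1\pm\sqrt5)\sqrt N$.

\subsection{Relations with the moment method and with bounded independence}

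The moment method bounds the spectrum of a Wigner matrix by counting closed walks.
For very high moments \cite{SS,S} the count involves the maximum of a Dyck path, whose
exponential moments were bounded by Khorunzhiy and Marckert \cite{KM}. Their note is the
starting point of the present one. A closed walk with $k$ steps meets at most $k$ entries,
so any conclusion drawn from the moments of order at most $k$ remains true for $k$-wise
independent entries. We ask whether $k$-wise independence implies anything more.

Soloveychik, Xiang and Tarokh \cite{SXT} used the moment method to show that $k$-wise
independent sign matrices have a spectral measure close to $\sigma$ when $k$ is large.
The norm is studied in \cite{AN,ST}; see also \cite{D} for strong convergence under
finite-order independence. We know of no earlier description of the set of possible
limits for fixed $k\ge4$. For sums of $k$-wise independent bits, the connection with the
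truncated moment problem was exploited by Benjamini, Gurel-Gurevich and Peled \cite{BGP}.
In that setting a random permutation turns any law of the sum with the right moments into
a $k$-wise independent family. For eigenvalues there is no such direct device.

Condition \eqref{cond} is necessary for all $k$-wise independent centred entries with unit
variance off the diagonal and bounded $k$th moments. Theorem \ref{main} therefore
describes the deterministic limits of this whole class of ensembles, and it reduces
extremal questions about these limits to the classical moment problem \cite{A}.
Our construction uses the Gaussian law of the entries. We do not claim that all the limits
occur for another prescribed law, such as random signs.

\section{Proof of the Theorem}

We begin with the easy implication, and with the reason why the other one is not formal.
For $j\le k$, the $j$th moment of $\E L_{X_N}$ is the same as for the GOE, so it tends to
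$s_j$. By uniform integrability for $j<2h$ and Fatou's lemma for $j=2h$,
\begin{equation}\label{nec}
\text{the sequence $\E L_{X_N}$ is tight and its limit points satisfy \eqref{cond}.}
\end{equation}
This proves that \eqref{cond} is necessary.

For the converse we may increase $k$ to $2h+1$. \emph{From now on $k=2h+1\ge5$.}
We identify $\Lambda\in\R^N$ with a diagonal matrix, and we write
\[
u_j(\Lambda)=\frac1N\sum_i\Lambda_i^j,\qquad \|\Lambda\|=\max_i|\Lambda_i|.
\]
The letter $U$ denotes a Haar orthogonal matrix, independent of the spectra considered.
The natural candidate is $\sqrt N\,U\Lambda U^T$. Any $k$ of its coordinates are nearly
independent Gaussian variables as soon as $\Lambda$ is bounded, $Nu_1=O(1)$ and
$u_2\to1$. Approximate independence thus says nothing about \eqref{cond}. Exact
independence, on the other hand, prescribes mixed moments of all degrees, and these involve
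the $u_j$ with $j>k$. The content of the next statement is that all these further
constraints can be met at a negligible cost.

\begin{theorem}\label{transfer}
Fix an odd $k\ge5$ and $R,K>0$. Let $\Lambda'$ be the vector of eigenvalues of a GOE matrix
divided by $\sqrt N$, and let $\Lambda\in\R^N$ be a random vector on the same probability
space. Assume that, with probability tending to one, $\|\Lambda\|\le R$ and one of the
following holds:
\begin{itemize}
\item[\rm(a)] $u_j(\Lambda)=u_j(\Lambda')$ for $j\le k$;
\item[\rm(b)] $k\ge9$, $u_j(\Lambda)=u_j(\Lambda')$ for $j\le k-2$, and
$u_{k-1}(\Lambda)\le u_{k-1}(\Lambda')$.
\end{itemize}
Then a $k$-wise GOE matrix $X$ can be coupled with $(\Lambda,U)$ so that
\[
\PP\big(\|X/\sqrt N-U\Lambda U^T\|\le N^{-K}\big)\longrightarrow1 .
\]
\end{theorem}

\noindent\textbf{Remark.} \emph{A law whose low-order correlations are small enough can be
repaired into a $k$-wise independent one \cite{AGM,OZ}. These results do not give
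Theorem \ref{transfer}. A cycle of length $k-1$ with a pendant double edge uses only $k$
entries, but it is a closed walk with $k+1$ steps. When $u_{k+1}$ stays away from
$s_{k+1}$, the sum over such figures is biased by about $\sqrt N$ standard deviations.}
\medskip

We first derive Theorem \ref{main} from Theorem \ref{transfer}. The usual duality for
bounded independence \cite{B,BGP} then turns Theorem \ref{transfer} into an inequality for
non-negative functions. We expand these functions in the orthogonal graph statistics of
Janson \cite{J1}, and we use positivity to show that the terms which detect the higher
moments have vanishing coefficients.

\subsection{From measures to finite spectra}

Call a probability measure \emph{regular} if its support is compact and infinite.

\begin{lemma}\label{quad}
{\rm(i)} Let $\vartheta$ be regular, let $n\ge1$, and let $z\in\R^N$ be the vector of its
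quantiles of orders $(i-\frac12)/N$. There are $\delta,C>0$ with the following property for
large $N$. If $v\in\R^n$ and $\eta=\max_{j\le n}|v_j-u_j(z)|\le\delta$, then there is
$\Lambda\in\R^N$, depending continuously on $v$, such that $u_j(\Lambda)=v_j$ for $j\le n$
and $\|\Lambda-z\|\le C\eta$.

{\rm(ii)} Let $\mu$ satisfy \eqref{cond}, and let $v\ge s_{2h}$ and $v'\in\R$. Then $\mu$ is
a weak limit of regular measures whose first $2h+1$ moments are
$s_1,\dots,s_{2h-1},v,v'$.
\end{lemma}

\begin{proof}
(i) Take $\Lambda_i=z_i+P(z_i)$ with $\deg P<n$. The map
$P\mapsto(u_j(\Lambda))_{j\le n}$ is polynomial, and its coefficients converge as
$N\to\infty$. The differential of the limit at $P=0$ is
$P\mapsto(j\int x^{j-1}P\,d\vartheta)_{j\le n}$, which is invertible because the support
of $\vartheta$ is infinite. Hence the inverse function theorem applies uniformly in $N$.

(ii) Fix $\eps>0$ and start from $(1-\eps)\mu|_{[-T,T]}+\eps\sigma$, whose moment of order
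$2h$ is at most $v$. For large $T'$ we can add atoms at $\pm T'$ so that the moments of
orders $2h$ and $2h+1$ become $v+1/T$ and $v'$. This changes the lower moments by
$O(1/T')$. Letting $T'\to\infty$ and then $T\to\infty$, the errors in the moments of orders
$0,\dots,2h+1$ tend to zero. We remove them by replacing $\eps\sigma$ with
$\eps(1+P)\sigma$, where $\deg P\le2h+1$ and $|P|<1$ on $[-2,2]$. Finally let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorem \ref{transfer}]
Let $\vartheta$ be regular, with first $k$ moments $s_1,\dots,s_k$. Since
$u_j(\Lambda')\to s_j$ in probability, Lemma \ref{quad}(i) gives a vector $\Lambda$ which,
with probability tending to one, satisfies (a) and is within $o(1)$ of the quantiles of
$\vartheta$. By Theorem \ref{transfer}, $\vartheta$ is a limit of spectral measures of
$k$-wise GOE matrices. The set of such limits is weakly closed, by a diagonal argument.
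By Lemma \ref{quad}(ii) it contains every solution of \eqref{cond}.

Now let $k\ge9$, and let $\mu$ be a compactly supported solution of \eqref{cond}. If $\mu$ is
regular, apply Lemma \ref{quad}(i) to $\vartheta=\mu$ and $n=2h$, with
\[
v_j=u_j(\Lambda')\quad(j<2h),\qquad
v_{2h}=u_{2h}(\Lambda')-\Big(s_{2h}-\int x^{2h}d\mu\Big).
\]
Then (b) holds and $\|\Lambda-z\|\to0$ in probability, which gives the Hausdorff
convergence.

Suppose finally that $\mu$ consists of $r$ atoms, and let $P$ be the monic polynomial of
degree $r$ vanishing on them. Since $\int P^2d\mu=0<\int P^2d\sigma$, we have $r\ge h$, and
the inequality in \eqref{cond} is strict if $r=h$. Put $r'=\min(r,h+1)$. By Hermite
interpolation, the map from the positions and weights of $r'$ atoms to the moments of orders
$0,\dots,2r'-1$ has an invertible differential. Spread each atom of $\mu$ uniformly over an
interval of length $\eps$. For small $\eps$, these moments can be restored by slightly
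changing the positions and weights of $r'$ of the intervals. We obtain regular solutions of
\eqref{cond} which converge to $\mu$ together with their supports. A diagonal argument
concludes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{norm}]
Suppose that $\|X_N\|/\sqrt N\to a\le x_1$; here only $2h$-wise independence is used.
By \eqref{nec}, a limit point $\mu$ of $\E L_{X_N}$ satisfies \eqref{cond}, and it is
carried by $[-a,a]$. The polynomial $P(x)=(x-x_1)\prod_{l\ge2}(x-x_l)^2$ has degree $2h-1$,
so $\int P\,d\mu=\int P\,d\mu_h=0$. As $P\le0$ on $[-a,a]$, the measure $\mu$ is carried by
$x_1,\dots,x_h$. Its weights are determined by its first $h-1$ moments, so $\mu=\mu_h$ and
$a=x_1$. These $h-1$ moments of $L_{X_N}$ have the same variances as for the GOE, which
tend to zero. Hence $L_{X_N}\to\mu_h$ in probability.

The value $a=x_1$ is attained, by Theorem \ref{main} applied to $\mu_h$. For $a>x_1$, add a
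small atom at $a$ to $\mu_h$ and restore the moments of orders $0,\dots,2h-1$ as above. The
result satisfies \eqref{cond} and is carried by $[-a,a]$, and Theorem \ref{main} applies
again.
\end{proof}

\subsection{From bounded independence to non-negative functions}

Expectations and $L^r$ norms of functions on $\cS_N$ will refer to the GOE. A function has
\emph{order $k$} if it is a sum of functions of at most $k$ coordinates each. It is then
given by its Hoeffding decomposition
\begin{equation}\label{hoef}
p=\sum_{|S|\le k}p_S,\qquad p_S=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\E(p\mid\xi_T).
\end{equation}
Fix a constant $C_0$, and let $\cP_N$ be the set of functions $p$ of order $k$ such that
$0\le p\le N^{C_0}$ and $\E p=1$. Put
\[
\bar p(\Lambda)=\E_U\,p(\sqrt N\,U\Lambda U^T)\ge0 .
\]

\begin{proposition}\label{comp}
Fix $C_0,R,M$. We have $\bar p(\Lambda)\le\bar p(\Lambda')+o(1)$, uniformly over
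$p\in\cP_N$ and over deterministic $\Lambda,\Lambda'\in[-R,R]^N$ which satisfy {\rm(a)} or
{\rm(b)} and $N|u_j(\Lambda')-s_j|\le M$ for $j\le k$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{transfer}, assuming Proposition \ref{comp}]
Take $R\ge3$. For the GOE, $\PP(\|\Lambda'\|\le3)\to1$ and the variables
$N(u_j(\Lambda')-s_j)$ are tight \cite[Chapter 2]{AGZ}. Replace $\Lambda$ by $\Lambda'$ on
the event where the hypotheses of the Proposition fail. The limiting probability of this
event tends to zero as $M\to\infty$. It is thus enough to treat the modified $\Lambda$ for
fixed $M$, and then to let $M$ grow slowly. Since $\E\bar p(\Lambda')=1$, there are
$\eps_N\downarrow0$ such that $Y=\sqrt N\,U\Lambda U^T$ satisfies
\begin{equation}\label{dual}
\E\,p(Y)\le1+\eps_N\qquad\text{for all }p\in\cP_N .
\end{equation}

Cut $\R$ into $q=\lceil N^{K+6}\rceil$ intervals of equal Gaussian mass. Call
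\emph{pattern} of a matrix the list of the intervals containing its coordinates, and let
$\nu$ be the law of the pattern of $Y$. Let $p\ge0$ be a function of the pattern, of order
$k$, with $\E p=1$. Then $\E(p\mid\xi_T)\le q^{|T|}$, so \eqref{hoef} shows that
$p\in\cP_N$ for a suitable $C_0=C_0(k,K)$.

By \eqref{dual}, the linear form $p\mapsto(1+\eps_N)\E p-\int p\,d\nu$ is therefore positive
on the functions of order $k$ of the pattern. This space contains the constants, so by the
Riesz extension theorem the form is represented by a positive measure $\nu'$ on the finite
set of patterns. Under the probability measure $(\nu+\nu')/(1+\eps_N)$, any $k$ of the
intervals are independent and uniform. Draw a pattern from this measure, and then draw the
coordinates of $X$ independently from the Gaussian law conditioned on their intervals.
Then $X$ is a $k$-wise GOE matrix, and it can be coupled to have the same pattern as $Y$
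with probability at least $1/(1+\eps_N)$.

By a union bound, all the coordinates of $X$ lie in $[-3\sqrt{\log N},3\sqrt{\log N}]$ with
probability tending to one. The intervals meeting this range have length at most $N^5/q$.
On these two events, $\|X-Y\|/\sqrt N\le N^{-K}$ for large $N$.
\end{proof}

The rest of the paper proves Proposition \ref{comp}. All estimates are uniform in
$p\in\cP_N$.

\subsection{From non-negative functions to trace polynomials}

For a partition $\alpha=(\alpha_1\ge\alpha_2\ge\dots)$ of the integer $|\alpha|$, let
$Q_\alpha$ be the orthogonal projection of $\prod_i\Tr(X/\sqrt N)^{\alpha_i}$ on the
Gaussian chaos of degree $|\alpha|$. It is a function of the eigenvalues $\Lambda$ of
$X/\sqrt N$. The $Q_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$
which are invariant under orthogonal conjugation. Write
$\sum_{|\alpha|\le D}b_\alpha Q_\alpha$ for the orthogonal projection of $p$ on this space,
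and put
\[
R_N=(\log N)^{4k+6}.
\]

\begin{lemma}\label{edge}
There is $D=D(k,C_0)>k+2$ such that, for every $M$,
\[
\bar p(\Lambda)=\sum_{|\alpha|\le D}b_\alpha Q_\alpha(\Lambda)+o(1)
\]
uniformly over $\Lambda$ with $\|\Lambda\|\le R_N$ and $N|u_1|+N|u_2-1|\le M$.
\end{lemma}

\begin{proof}
Denote by $\varphi^{\le D}$ the projection of a function $\varphi$ on the polynomials of
degree at most $D$. The sum in the statement is the average of $p^{\le D}$ over the
conjugates of $\sqrt N\Lambda$. In \eqref{hoef} there are $O(N^{2k})$ terms, each bounded by
$2^kN^{C_0}$ and depending on a principal submatrix of size $r=2k$. Let $Y$ now be the
$r\times r$ corner of $\sqrt N\,U\Lambda U^T$. It suffices to find, for every $A$, a degree
$D$ such that
\begin{equation}\label{corner}
\E\,(\varphi-\varphi^{\le D})(Y)=O(N^{-A})\qquad\text{for all }\varphi:\cS_r\to[-1,1].
\end{equation}

This is an Edgeworth expansion. Let $\Gamma$ be an $N\times r$ standard Gaussian matrix, and
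put $Z=\Gamma^T\Lambda\Gamma/\sqrt N$ and $W=(\Gamma^T\Gamma-NI)/\sqrt N$. By the polar
decomposition of $\Gamma$, we may write
\begin{equation}\label{polar}
Z=(I+W/\sqrt N)^{1/2}\,Y\,(I+W/\sqrt N)^{1/2}
\end{equation}
with $Y$ independent of $W$. The characteristic function of $(Z,W)$ is
\[
\psi(\Theta,\Theta')=\E\,e^{i\Tr(\Theta Z+\Theta'W)}
=e^{-i\sqrt N\Tr\Theta'}\prod_{j=1}^N
\det\Big(I-\frac{2i}{\sqrt N}(\Lambda_j\Theta+\Theta')\Big)^{-1/2}.
\]
Put $\eta^2=\Tr\Theta^2+\Tr\Theta'^2$ and $a_j=\Tr(\Lambda_j\Theta+\Theta')^2$. For large
$N$ we have $a_j\le2R_N^2\eta^2$ and $\sum_ja_j\ge N\eta^2/2$. By concavity of the logarithm,
\[
|\psi|\le\prod_j(1+4a_j/N)^{-1/4}\le(1+8R_N^2\eta^2/N)^{-N/(16R_N^2)}.
\]
Thus the region $\eta>N^{1/20}$ contributes less than any power of $1/N$ to the integrals
below. Since $Z=Y$ when $W=0$, Fourier inversion in $W$ gives
\begin{equation}\label{inv}
\E\,e^{i\Tr\Theta Y}=\int\psi(\Theta,\Theta')\,d\Theta'\Big/\int\psi(0,\Theta')\,d\Theta'.
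\end{equation}

For $\eta\le N^{1/20}$, expand $\log\psi$ in a power series. The terms of degrees one and two
add up to $-\eta^2+O(\eta/\sqrt N+\eta^2/N)$. The term of degree $m\ge3$ is at most
$N(CR_N\eta/\sqrt N)^m$. In particular $\log\psi+\eta^2=O(N^{-1/3})$. Given $A'$, truncating
this series and the exponential series yields
\[
\psi=e^{-\eta^2}\big(1+P_1(\Theta,\Theta')+O(N^{-A'})\big),
\]
where $P_1$ is a polynomial of degree at most $D=D(A')$ with coefficients $o(1)$. The
characteristic function of the GOE density $\gamma$ on $\cS_r$ is $e^{-\Tr\Theta^2}$. By
\eqref{inv}, $Y$ has a density $f$ such that $\sup|f-\gamma P|=O(N^{-A'})$, for a polynomial
$P$ of degree at most $D$ with bounded coefficients. As $f$ vanishes outside a ball of radius
$N$, we get $\int|f-\gamma P|=O(N^{r^2-A'})$.

Now $\int\gamma P\,(\varphi-\varphi^{\le D})=0$. By the Cauchy--Schwarz inequality, the square
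of the left side of \eqref{corner} is at most
\[
\int|f-\gamma P|\ \cdot\int(f+\gamma|P|)\,(\varphi-\varphi^{\le D})^2 .
\]
The last integral is at most $N^{o(1)}$. Indeed, $\varphi^{\le D}$ has bounded coefficients,
each moment of $Z$ is at most a power of $R_N$, and by \eqref{polar} we have
$\|Y\|\le2\|Z\|$ outside an event of exponentially small probability. Choosing
$A'=2A+r^2+1$ proves \eqref{corner}.
\end{proof}

We next describe how $Q_\alpha$ depends on $\Lambda$. We use a splitting of the Laplacian
which appears, for the unitary group, in \cite{C,DHK}. With
$\Delta=\sum_{i\le j}\partial^2/\partial\xi_{ij}^2$ we have
$Q_\alpha=e^{-\Delta/2}\prod_i(Nu_{\alpha_i})$. With the convention $u_0=1$, differentiation
gives
\begin{equation}\label{lap}
\Delta u_a=a\sum_{j=0}^{a-2}\Big(u_ju_{a-2-j}+\frac{u_{a-2}}N\Big),\qquad
\nabla u_a\cdot\nabla u_b=\frac{2ab}{N^2}\,u_{a+b-2}.
\end{equation}
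None of the splittings and mergings of parts in \eqref{lap} increases
$\sum_i(\alpha_i-2)_+$. Hence
\begin{equation}\label{omega}
\text{$Q_\alpha$ involves only the $u_a$ with }
a\le\omega(\alpha):=2+\sum_i(\alpha_i-2)_+ .
\end{equation}

On polynomials in the $u_a$, formula \eqref{lap} reads $\Delta=\Delta_1+N^{-2}\Delta_2$, where
$\Delta_1$ is a derivation and $\Delta_2$ is of second order. If $u_a$ is given weight $a$,
both operators lower the weight by two, so the exponential series below are finite. Put
\[
\kappa_a=e^{-\Delta_1/2}u_a
=u_a+\text{a polynomial in }u_1,\dots,u_{a-2}\text{ and }1/N .
\]
This is a triangular change of variables, and $e^{-\Delta_1/2}$ is the algebra automorphism
which substitutes $\kappa_a$ for $u_a$. By Duhamel's formula,
$e^{\Delta_1/2}e^{-\Delta/2}=1+\sum_{j\ge1}N^{-2j}M_j$. Here $M_j$ is a differential operator
of order at most $2j$ which kills constants, and its coefficients are polynomials in the $u_a$
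and $1/N$. Applied to $\prod_i(Nu_{\alpha_i})$, it removes at most $2j$ factors, whose powers
of $N$ are absorbed by $N^{-2j}$. Therefore
\begin{equation}\label{wick}
Q_\alpha=\sum_J F_{\alpha_J}(\kappa,1/N)\prod_{i\notin J}N\kappa_{\alpha_i}.
\end{equation}
The sum is over the sets $J$ of indices of parts, $F_{\alpha_J}$ is a fixed polynomial
determined by the parts in $J$, and $F_\emptyset=1$.

For the GOE we have $\E Q_{(a)}=0$, and $u_j\to s_j$ in every $L^r$. So \eqref{wick} shows that
$\kappa_a$ vanishes when $u_j=s_j$ for all $j$ and $1/N=0$. Consequently, for each $\ell$, the
numbers $N(u_a-s_a)$, $a<\ell$, are bounded if and only if the numbers $N\kappa_a$, $a<\ell$,
are bounded.

\subsection{From trace polynomials to multigraphs}

Our multigraphs may have loops, have no isolated vertex, and have all their degrees even.
For such a $G$, let $|G|$ be the number of edges counted with multiplicity, $e(G)$ the number
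of distinct edges, and $v(G)$ the number of vertices. The \emph{excess} $x(G)=|G|-v(G)$ is
non-negative and additive over components. It vanishes exactly when $G$ is a disjoint union
$C_\alpha$ of cycles of lengths $\alpha_1,\alpha_2,\dots$, where a cycle of length one is a
loop and a cycle of length two is a double edge. We call $G$ \emph{large} if one of its
components has more than $k/2$ distinct edges.

Let $H_m$ be the orthonormal Hermite polynomials. To a copy of $G$ with vertices in
$\{1,\dots,N\}$ and multiplicities $m_{ij}$, associate $\prod H_{m_{ij}}(\xi_{ij})$. Let $t_G$
be the sum of these products over all copies, normalised in $L^2$. The $t_G$ are orthonormal,
and we put
\[
c(G)=\E(p\,t_G).
\]
Since $p$ has order $k$, we have $c(G)=0$ when $e(G)>k$. The next lemma is the first place
where the positivity of $p$ is used.

\begin{lemma}\label{soft}
For every fixed $G$ we have $c(G)=O(1)$. If $G$ is large, then $c(G)=o(1)$.
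\end{lemma}

\begin{proof}
H\"older's inequality with exponent $\log N$ and Gaussian hypercontractivity
\cite[Theorem 5.10]{J2} give, for a polynomial $F$ of degree $d$,
\begin{equation}\label{level}
|\E(pF)|\le\|p\|_\infty^{1/\log N}\|F\|_{\log N}\le e^{C_0}(\log N)^{d/2}\|F\|_2 .
\end{equation}

Let $G_1,\dots,G_r$ be the isomorphism types of the components of $G$. For $m\in\mathbb N^r$,
let $G^m$ be the disjoint union of $m_i$ copies of each $G_i$. We claim that, in $L^2$,
\begin{equation}\label{rec}
t_{G_i}\,t_{G^m}=\sqrt{m_i+1}\;t_{G^{m+1_i}}+\sqrt{m_i}\;t_{G^{m-1_i}}+O(N^{-1/2}),
\end{equation}
where $1_i$ is the $i$th unit vector. Multiply a copy of $G_i$ by a copy of $G^m$ with which
it shares $w$ vertices, and expand the result in Hermite products. In a given term, some
number $w'\le w$ of the shared vertices are left with no edge. Counting vertices shows that
the terms of this type add up to $O(N^{-(w-w')/2})$ times some $t_{G'}$. If $w'=w$, the two
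copies have the same edges and multiplicities at every shared vertex. Then either they are
disjoint, or the first is a component of the second. The disjoint pairs give the first term of
\eqref{rec}. The coefficient of the second term follows, because multiplication by $t_{G_i}$
is a symmetric operator.

Formula \eqref{rec} is the Hermite recurrence. By induction and hypercontractivity,
$\prod_iH_{m_i}(t_{G_i})=t_{G^m}+O(N^{-1/2})$ in $L^2$ for each fixed $m$. Take any sequence
$p\in\cP_N$, and define polynomials on $\R^r$ by
\[
P_N(z)=\sum_{m:\ \sum_im_ie(G_i)\le k}c(G^m)\prod_iH_{m_i}(z_i).
\]
Let $\zeta$ be a standard Gaussian vector in $\R^r$. Then $\E P_N(\zeta)=1$, so that
$\|P_N(\zeta)\|_2\ge1$. By \eqref{level}, for each fixed polynomial $F$,
\[
\E\big(P_N(\zeta)F(\zeta)^2\big)=\E\big(p\,F(t_{G_1},\dots,t_{G_r})^2\big)+o(1)\ge-o(1).
\]
Consider a subsequence along which $P_N/\|P_N(\zeta)\|_2$ converges, say to $P$. Polynomials
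are dense in Gaussian $L^4$, so $P\ge0$. As $P\ne0$, we get $\E P(\zeta)>0$, which means that
$\|P_N(\zeta)\|_2$ stays bounded along the subsequence. This proves the first assertion.
If $e(G_i)>k/2$, then $P$ is affine in $z_i$. Being non-negative, it does not depend on $z_i$.
This proves the second assertion.
\end{proof}

We now express the $b_\alpha$ through the $c(G)$. Write $G\sim\alpha$, or $\alpha\sim G$, if
the edges of $G$ can be split into closed trails of lengths $\alpha_1,\alpha_2,\dots$
Expanding the traces over closed walks gives
\[
Q_\alpha=\sum_{G\sim\alpha}a_N(\alpha,G)\,N^{-x(G)/2}\,t_G,
\]
where each $a_N(\alpha,G)$ has a positive limit. The only term of excess zero is $G=C_\alpha$.
Hence the Gram matrix of the $Q_\alpha$ is a diagonal matrix with a positive limit, plus a
matrix whose $(\alpha,\beta)$ entry has one term of order $N^{-x(G)}$ for each $G$ with
$\alpha\sim G\sim\beta$ and $x(G)\ge1$. Invert it by its Neumann series, and apply the inverse
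to the vector of the $\E(pQ_\beta)$. We find that, up to an error $O(N^{-D-1})$, the
coefficient $b_\alpha$ is a finite sum over \emph{chains}
\[
G_0\sim\alpha^0\sim G_1\sim\alpha^1\sim\dots\sim G_d\sim\alpha^d=\alpha,
\qquad e(G_0)\le k,\quad x(G_1),\dots,x(G_d)\ge1,
\]
of terms
\begin{equation}\label{term}
a_N\,c(G_0)\,N^{-y/2},\qquad y=x(G_0)+2x(G_1)+\dots+2x(G_d).
\end{equation}
The factor $a_N$ depends on the chain but not on $p$. It converges, and its limit is positive
when $d=0$.

Put $[\alpha]_r=\alpha_1+\dots+\alpha_r$, missing parts being zero. If $G\sim\alpha$, the $r$
longest trails lie in at most $r$ components of $G$. A component $G'$ has at least
$|G'|-x(G')-1$ distinct edges. It also contains at most $x(G')+1$ edge-disjoint closed trails,
this being the dimension of its cycle space. Therefore
\begin{equation}\label{trail}
e(G)\ge[\alpha]_r-r-x(G),\qquad\text{and}\qquad
[\beta]_{r+x(G)}\ge[\alpha]_r\ \text{ if also }G\sim\beta .
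\end{equation}
Apply the second inequality to $G_d,\dots,G_1$ and then the first to $G_0$. This shows that
every chain satisfies
\begin{equation}\label{chain}
[\alpha]_r-r\le k+y\qquad\text{for all }r\ge1.
\end{equation}

\subsection{From multigraphs to the comparison of spectra}

Let $G_*$ be the cycle of length $k-1$ with one pendant double edge. Let $\cG$ be the finite
set of large multigraphs with $k<|G|\le D$.

\begin{lemma}\label{expand}
Let $\ell=k+1$, or let $\ell=k-1$ and $k\ge9$. Fix $M$. Uniformly over $\Lambda$ with
$\|\Lambda\|\le R_N$ and $N|\kappa_a|\le M$ for $a<\ell$,
\begin{equation}\label{affine}
\bar p(\Lambda)=B_0+\sum_{m=\ell}^{k+2}B_m\kappa_m+o(1),
\end{equation}
where $B_0$ and the $B_m$ depend on $\Lambda$ only through
$\kappa_1,\dots,\kappa_{\ell-1}$. Moreover $B_0=O(1)$, and
\begin{equation}\label{top}
\big|B_{k+1}-a^*_N\sqrt N\,c(G_*)\big|+|B_{k+2}|\le C\sum_{G\in\cG}|c(G)|,
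\end{equation}
where $a^*_N$ does not depend on $p$ and has a positive limit.
\end{lemma}

\begin{proof}
Insert the terms \eqref{term} in Lemma \ref{edge}. Let $n$ be the number of parts of $\alpha$
which are at least $\ell$. By \eqref{wick}, $|Q_\alpha(\Lambda)|\le N^{n+o(1)}$. So the errors
$O(N^{-D-1})$ are negligible, and so are the chains with $y\ge2n+1$. If $n\ge2$, then
\eqref{chain} gives
\[
y\ge n(\ell-1)-k\ge2n+1 .
\]
The last inequality uses $k\ge5$ when $\ell=k+1$, and $k\ge9$ when $\ell=k-1$. Two kinds of
chains remain.

\emph{Chains with $y=0$.} Here $G_0=C_\alpha$ has at most $k$ distinct edges, so
$\omega(\alpha)\le k$. By \eqref{omega}, $Q_\alpha$ is a polynomial in
$\kappa_1,\dots,\kappa_k$. In fact $\omega(\alpha)\le k-2$ unless $\alpha$ is $(k)$, $(k-1)$,
$(k-1,1)$ or $(k-1,2)$. In these four cases $Q_\alpha$ has weight at most $k+1$, so it is
affine in $(\kappa_{k-1},\kappa_k)$. These chains produce $B_0$, which is bounded by
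\eqref{wick} and Lemma \ref{soft}. When $\ell=k-1$ they also contribute to $B_{k-1}$ and $B_k$.

\emph{Chains with $n=1$ and $y\in\{1,2\}$.} Let $m=\alpha_1\ge\ell$, and let $\beta$ consist
of the other parts. By \eqref{wick}, $Q_\alpha=N\kappa_mQ_\beta+O(N^{o(1)})$, and the error is
negligible because $y\ge1$. By \eqref{chain},
\[
\sum_{i:\ \beta_i\ge3}(\beta_i-1)\le k+3-m\le4 ,
\]
so $\omega(\beta)\le5<\ell$. Thus $Q_\beta$ is a bounded function of
$\kappa_1,\dots,\kappa_{\ell-1}$, and the chain adds $a_Nc(G_0)N^{1-y/2}Q_\beta$ to $B_m$.
It remains to check the following when $m\ge k+1$: we have $m\le k+2$, the multigraph $G_0$ is
large, and $y=1$ only for the chain $G_*\sim(k+1)$.

If $d\ge1$, then $d=1$, $x(G_1)=1$, $y=2$ and $G_0=C_{\alpha^0}$. By \eqref{trail}, the two
longest cycles of $G_0$ have total length at least $m$. So the longest one has length at least
$(k+1)/2\ge3$, which makes $G_0$ large, and $m\le e(G_0)+1\le k+1$.

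If $d=0$, then $x(G_0)=y$. Let $G'$ be the component containing the trail of length $m$.
Suppose first that the distinct edges of $G'$ form a tree. Its multiplicities are then even, so
\[
2e(G')\le|G'|=e(G')+1+x(G')\le e(G')+3 .
\]
As $|G'|\ge m\ge6$, this forces $k=5$, $m=6$, $e(G')=3$ and $y=2$, and the claim holds.
Otherwise,
\[
k\ge e(G')\ge v(G')=|G'|-x(G')\ge m-y .
\]
Hence $m\le k+2$ and $G_0$ is large. If $y=1$, all these inequalities are equalities. Then
$G_0=G'$ has $k+1$ edges, $k$ distinct edges and excess one. A connected multigraph of excess
one consists of two cycles sharing a vertex. Since an edge is repeated, one of the two cycles
has length two. So $G_0=G_*$ and $\alpha=(k+1)$.
\end{proof}

By Lemma \ref{soft}, the right side of \eqref{top} tends to zero. The multigraph $G_*$ needs a
much stronger bound than that lemma provides. We get it by testing the positivity of
\eqref{affine} on a spectrum with a large moment of order $k+1$, after a transformation of $p$
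which can reverse the sign of $c(G_*)$.

\begin{lemma}\label{star}
We have $c(G_*)=o(N^{-1/2})$.
\end{lemma}

\begin{proof}
Build $\Lambda^*$ as follows. Put $\lfloor NR_N^{-k-1/2}\rfloor$ points at each of $\pm R_N$.
They contribute $o(1)$ to $u_1,\dots,u_k$. By Lemma \ref{quad}(i) with $\vartheta=\sigma$, the
other points can be placed in $[-3,3]$ so that $\kappa_1=\dots=\kappa_k=0$. Since $k$ is odd,
\[
\kappa_{k+1}(\Lambda^*)\sim2R_N^{1/2}=2(\log N)^{2k+3},\qquad
\kappa_{k+2}(\Lambda^*)=O(1).
\]

For $i=1,2$, fix a bounded function $f_i$ on $\R$ whose Gaussian inner product with $H_m$ is
$\delta_{im}$ for $0\le m\le D$. Let $g_i$ be $H_i\mathbf 1_{[-\log N,\log N]}$ minus its
Gaussian mean. Put $\rho=(\log N)^{-2}$ and take $\eps\in\{-1,1\}$. For large $N$, the function
\[
1+\rho f_1(\xi)g_1(\xi')+\eps\rho^2f_2(\xi)g_2(\xi')
\]
is positive. It is the density, with respect to the standard Gaussian law on $\R^2$, of a pair
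with standard Gaussian marginals. Let $(X,X')$ be two GOE matrices whose coordinates form
independent pairs with this law, and set $p'(X)=\E(p(X')\mid X)$. Then $p'\in\cP_N$.

For $1\le m\le D$, the conditional expectation $\E(H_m(\xi)\mid\xi')$ equals $\rho g_1(\xi')$
if $m=1$, equals $\eps\rho^2g_2(\xi')$ if $m=2$, and vanishes otherwise. Moreover
$\|g_i-H_i\|_2$ is smaller than any power of $1/N$. Let $|G|\le D$ and $c'(G)=\E(p't_G)$.
Then $c'(G)=0$ if $G$ has an edge of multiplicity at least three, and otherwise
\[
c'(G)=\eps^{\,j}\rho^{|G|}c(G)+O(N^{-1}),
\]
where $j$ is the number of double edges. By Lemma \ref{soft}, $c'(G)=o(\rho^{k+1})$ for
$G\in\cG$. Lemma \ref{expand}, applied to $p'$ with $\ell=k+1$, now gives
\[
0\le\overline{p'}(\Lambda^*)
=O(1)+\rho^{k+1}\kappa_{k+1}(\Lambda^*)\big(\eps\,a^*_N\sqrt N\,c(G_*)+o(1)\big).
\]
Here $\rho^{k+1}\kappa_{k+1}(\Lambda^*)\sim2\log N$, and both signs $\eps$ are allowed.
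The lemma follows.
\end{proof}

We can now prove Proposition \ref{comp}. By \eqref{top} and Lemmas \ref{soft} and \ref{star},
both $B_{k+1}$ and $B_{k+2}$ are $o(1)$. They therefore disappear from \eqref{affine} when
$\|\Lambda\|$ is bounded. In case (a), take $\ell=k+1$. The two spectra have the same $B_0$, so
$\bar p(\Lambda)=\bar p(\Lambda')+o(1)$.

In case (b), take $\ell=k-1$. For bounded spectra with the same $u_1,\dots,u_{k-2}$ as
$\Lambda'$, we have
\begin{equation}\label{last}
0\le\bar p=B_0+B_{k-1}\kappa_{k-1}+B_k\kappa_k+o(1).
\end{equation}
On these spectra, $\kappa_m=u_m-s_m+O(1/N)$ for $m=k-1$ and $m=k$, with an error depending
only on $u_1,\dots,u_{k-2}$. Fix $T>0$. By Lemma \ref{quad}(ii) with $\mu=\sigma$, followed by
Lemma \ref{quad}(i), there are three such spectra, bounded by a constant depending on $T$, for
which $(\kappa_{k-1},\kappa_k)$ equals $(T,0)$, $(0,T)$ and $(0,-T)$. Since $B_0=O(1)$,
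inequality \eqref{last} gives $B_{k-1}\ge-C/T$ and $|B_k|\le C/T$ for large $N$, with $C$
independent of $T$. Hence $B_{k-1}\ge-o(1)$ and $B_k=o(1)$, and
\[
\bar p(\Lambda)-\bar p(\Lambda')
=B_{k-1}\big(u_{k-1}(\Lambda)-u_{k-1}(\Lambda')\big)+o(1)\le o(1).
\]
This proves Proposition \ref{comp}, and with it Theorems \ref{transfer} and \ref{main}.
\hfill$\Box$

\end{document}
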